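\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cellL}{$\blacksquare\square\square$}
\newcommand{\cellM}{$\square\blacksquare\square$}
\newcommand{\cellR}{$\square\square\blacksquare$}

\title{A Short Proof of the $\Omega(n\log n)$ Randomized Lower Bound for Cutting a Cake into Connected Proportionally Fair Pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arndt, Pruhs and Tran showed that a randomized Robertson-Webb protocol needs $\Omega(n\log n)$ expected queries to give each of $n$ players a single interval of proportional value. We give a short, self-contained proof. It deals $n$ fixed measures to the players in random order, so that each query has at most three possible answers and each fair connected allocation reveals the order.
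\end{abstract}

\section{Introduction}

\subsection{Problem Description}

A cake $[0,1]$ is to be shared among $n\ge 2$ players, numbered by $[n]=\{1,\dots,n\}$. Player $p$ values parts of the cake by a private atomless probability measure $\mu_p$, and an \emph{instance} is a list of $n$ such measures. An \emph{allocation} gives the players disjoint pieces. It is \emph{proportionally fair}, or just \emph{fair}, if every piece is worth at least $1/n$ to its owner. It is \emph{connected} if every piece is an interval. A protocol learns about the measures only through cut and evaluation queries, and we ask how many queries it needs to find a fair connected allocation.

\subsection{Previous Results}

On the side of upper bounds, the protocol of Banach and Knaster, reported by Steinhaus \cite{steinhaus}, makes $O(n^2)$ queries. Even and Paz \cite{even-paz} reduced this to $O(n\log n)$. Both protocols are deterministic and return connected allocations. Arndt, Im, Moseley and Pruhs \cite{aimp} showed that $O(n)$ cuts suffice deterministically if $O(n^2)$ evaluations are allowed. Shah \cite{shah} gave a randomized protocol with $O(n)$ expected queries whose pieces may be disconnected, so the randomized lower bound below needs connectedness.

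On the side of lower bounds, Woeginger and Sgall \cite{woeginger-sgall} proved that deterministic protocols need $\Omega(n\log n)$ queries for connected pieces. Their adversary hides a permutation and builds the measures as the queries arrive. Br\^anzei, Paparas and Recker \cite{bpr} developed this into an equivalence with sorting by rank queries, for any number of rounds. Edmonds and Pruhs \cite{edmonds-pruhs} proved the deterministic bound for disconnected pieces, and asserted that the connected bound survives randomization.

Arndt, Pruhs and Tran \cite{apt} proved that assertion. They quote two lemmas from \cite{woeginger-sgall}: one restricts cuts to multiples of $1/n$, and the other shows that a fair protocol finds the hidden permutation. They then eliminate evaluations, sample their hard distribution with a randomized adversary, show that the permutation stays conditionally uniform, and run an induction over a decision tree with up to $n$ children per node. Shah \cite[Theorem 3]{shah} added a simulation to their result to remove the model's restrictions on queries and endpoints, and also extended it to chores.

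\subsection{Our Results and Organization of the Paper}

We give a direct proof that a randomized protocol which always returns a fair connected allocation makes at least $\log_3 n!=\Omega(n\log n)$ expected queries on some instance. The same count gives $\Omega(n\log n)$ for protocols that return such an allocation only with a fixed positive probability.

The construction is a modification of that of Woeginger and Sgall \cite{woeginger-sgall}. From them come the $n+1$ lumps of value per player, the placement of lump $i$ according to how the player's hidden rank compares with $i$, the forced order of the pieces, and the count of $n!$ leaves in a ternary tree. The last step of our proof is the textbook average-case bound for sorting \cite{knuth}, with the averaging behind Yao's principle \cite{yao}.

Our change is to let the players' lumps coincide. In \cite{woeginger-sgall,apt}, the $i$th lumps of the $n$ players sit at $n$ different positions. An adaptive adversary can keep these positions uninformative, but its instance then depends on the protocol's random choices. If they are instead drawn in advance, a cut has up to $n$ answers. We observe that three shared positions already force the order. The instance is then determined by the permutation, and the decision tree of an arbitrary protocol is ternary as it stands. The proof needs no transformation of the protocol, no adversary and no conditional distributions.

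Section~\ref{sec:model} gives the model. Sections~\ref{sec:instances} and~\ref{sec:tree} contain the whole proof of the lower bound. Theorem~4 of \cite{apt}, from which those authors derive the bound, is phrased in terms of their particular distribution. Section~\ref{sec:ws} recovers that statement too.

\section{The Cake Cutting Model}\label{sec:model}

\subsection{The Robertson-Webb Model \cite{robertson-webb}}

A protocol adaptively asks queries of two kinds, each at unit cost.
\begin{itemize}
\item Cut$(p,\alpha)$, for $\alpha\in[0,1]$, is answered by the least $x$ with $\mu_p([0,x])=\alpha$, called the \emph{$\alpha$-point} of $p$.
\item Eval$(p,x)$, for $x\in[0,1]$, is answered by $\mu_p([0,x])$.
\end{itemize}
When it stops, it outputs an allocation. A randomized protocol also has a random seed, independent of the instance, and is deterministic once the seed is fixed. A protocol is \emph{fair} if, on every instance, it stops with a fair allocation with probability one.

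\subsection{The Woeginger-Sgall Restriction \cite{woeginger-sgall}}

From now on, every allocation is required to be connected. Its pieces can therefore be numbered $1,\dots,n$ from left to right.

\subsection{Discussion of the Model}

In \cite{woeginger-sgall,apt}, evaluation points and the endpoints of pieces must come from earlier cuts. We do not require this, and we allow cake to be left over. These freedoms only strengthen a lower bound.

Some authors also allow a query to evaluate any interval $[x,y]$, or to ask for the least $y$ with $\mu_p([x,y])=\alpha>0$. Either query can be answered by Eval$(p,x)$ and one more of our queries, so our bounds on the expected number of queries lose at most a factor of two in that model.

\section{The Lower Bound Construction}

\subsection{The Instances}\label{sec:instances}

Divide the cake into $n+1$ equal \emph{blocks} $B_0,\dots,B_n$, from left to right. For $t\in[n]$, a player of \emph{type} $t$ has value $1/(n+1)$ in each block. This value is spread uniformly over one third of the block, which we call the player's \emph{cell}. In $B_i$, the cell is
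\[
\text{the left third if } t<i,\qquad \text{the middle third if } t=i,\qquad \text{the right third if } t>i.
\]
For a permutation $\pi$ of $[n]$, let $I_\pi$ be the instance in which each player $p$ has type $\pi(p)$. The cells for $n=3$ are shown in black below.

\begin{center}
\begin{tabular}{c|c|c|c|c|}
 & $B_0$ & $B_1$ & $B_2$ & $B_3$\\ \hline
type 1 & \cellR & \cellM & \cellL & \cellL\\
type 2 & \cellR & \cellR & \cellM & \cellL\\
type 3 & \cellR & \cellR & \cellR & \cellM
\end{tabular}
\end{center}

\begin{lemma}\label{lem:three}
Each query has at most three different answers over all the instances $I_\pi$.
\end{lemma}

\begin{proof}
If $x\in B_i$, then Eval$(p,x)$ returns $(i+\lambda)/(n+1)$, where $\lambda$ is the fraction of $p$'s cell in $B_i$ that lies to the left of $x$. If $\alpha=(i+\lambda)/(n+1)$ with $i$ an integer and $0<\lambda\le1$, then Cut$(p,\alpha)$ returns the point a fraction $\lambda$ of the way along $p$'s cell in $B_i$. In both cases the query fixes $i$, and the answer depends only on which third of $B_i$ is $p$'s cell. Finally, Cut$(p,0)$ always returns $0$.
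\end{proof}

The next lemma uses only two properties of the instances, both immediate from the definition.
\begin{enumerate}[(A)]
\item Each block is worth $1/(n+1)$ to each player, and all of this value lies in the player's cell.
\item If two different players have types $s\le i\le t$, then in $B_i$ the cell of type $s$ lies to the left of the cell of type $t$, sharing at most an endpoint with it.
\end{enumerate}

\begin{lemma}\label{lem:order}
In every fair connected allocation for $I_\pi$, piece $i$ belongs to the player of type $i$, for all $i\in[n]$.
\end{lemma}

\begin{proof}
Since $1/(n+1)<1/n$, every piece gives its owner positive value from at least two blocks. Its interior therefore contains one of the $n$ boundaries between blocks. There are $n$ disjoint pieces, so each interior contains exactly one boundary. Thus piece $i$ overlaps its owner's cells in both $B_{i-1}$ and $B_i$ in positive length.

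Let $t_i$ be the type of the owner of piece $i$. We show by induction that $t_i\ge i$, which is clear for $i=1$. Suppose that $t_i\ge i$ but $t_{i+1}\le i$ for some $i<n$. In $B_i$, piece $i$ overlaps the cell of type $t_i$, and piece $i+1$ overlaps the cell of type $t_{i+1}$. By (B), part of piece $i+1$ then lies to the left of part of piece $i$, a contradiction. So $t_i\ge i$ for all $i$. As the $t_i$ are a permutation of $[n]$, equality holds throughout.
\end{proof}

\subsection{Decision Tree Argument}\label{sec:tree}

\begin{theorem}\label{thm:main}
Let $\mathcal P$ be a randomized protocol that outputs connected allocations. Run it on $I_\pi$ for a uniformly random $\pi$, and let $Q$ be its number of queries.
\begin{enumerate}[(a)]
\item If $\mathcal P$ is fair, then $\E[Q]\ge\log_3 n!$. In particular, it makes $\Omega(n\log n)$ expected queries on some fixed instance.
\item If $\mathcal P$ outputs a fair allocation with probability at least $\delta>0$, then $\E[Q]\ge\frac{\delta}{2}\log_3\frac{\delta\, n!}{2}$.
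\end{enumerate}
\end{theorem}

\begin{proof}
Fix the seed, and form the decision tree whose nodes are the sequences of answers that occur on the instances $I_\pi$. By Lemma~\ref{lem:three}, each node has at most three children. A walk from the root that always moves to a uniformly random child therefore reaches a given leaf of depth $d$ with probability at least $3^{-d}$.

Let $S$ be the set of $\pi$ for which the protocol stops with a fair allocation. By Lemma~\ref{lem:order}, different members of $S$ have different outputs, and so reach different leaves. The walk ends in at most one leaf, which gives Kraft's inequality
\begin{equation}\label{eq:kraft}
\sum_{\pi\in S}3^{-Q(\pi)}\le 1 .
\end{equation}

(a) For almost every seed, $S$ contains all $n!$ permutations. Convexity and \eqref{eq:kraft} then give
\begin{equation}\label{eq:convex}
3^{-\E_\pi[Q]}\le \E_\pi\big[3^{-Q}\big]\le \frac1{n!},
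\end{equation}
that is, $\E_\pi[Q]\ge\log_3 n!$. Now average over the seed.

(b) Let $q=\log_3(\delta\, n!/2)$. For every seed, \eqref{eq:kraft} shows that at most $3^q=\delta\, n!/2$ members of $S$ have $Q(\pi)\le q$. Hence $\mathcal P$ succeeds within $q$ queries with probability at most $\delta/2$. So $\Pr[Q>q]\ge\delta/2$, and $\E[Q]\ge\delta q/2$.
\end{proof}

\subsection{The Woeginger-Sgall Instances \cite{woeginger-sgall}}\label{sec:ws}

The lower bound is now proved. We close by applying the same argument to the distribution $\mathcal D$ of \cite{apt}, which is defined as follows.

Fix $0<\epsilon<1/n^4$. For $i\in[n]$, let $X_i=\{i/(n+1)+k\epsilon : k\in[n]\}$, and split $X_i$ into three \emph{parts} according to whether $k<i$, $k=i$ or $k>i$. An instance consists of a permutation $\pi$ and, for each $i$, a bijection from the players to $X_i$ that sends those with $\pi(p)<i$, $\pi(p)=i$ and $\pi(p)>i$ to the respective parts. The distribution $\mathcal D$ is uniform over these instances.

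A player's cell in $B_i$ is now the interval of length $\epsilon$ centered at the player's point of $X_i$. It has value $i/(n^2+n)$ just left of the center and $(n-i)/(n^2+n)$ just right of it. The remaining value $1/(n+1)$, left implicit in \cite{apt}, lies in the cell $[0,\epsilon/2]$ of $B_0$. Thus a player's point of $X_i$ is that player's $i/n$-point. A protocol is \emph{cuts-only primitive} if all its queries have the form Cut$(p,i/n)$ with $i\in[n]$.

\begin{theorem}[{\cite[Theorem 4]{apt}}]
On an instance drawn from $\mathcal D$, a fair deterministic cuts-only primitive protocol that outputs connected allocations makes at least $\log_3 n!$ queries in expectation.
\end{theorem}

\begin{proof}
We may assume that no query is repeated. With $\pi(p)$ as the type of $p$, these instances satisfy (A) and (B), so the proof of Lemma~\ref{lem:order} applies to them. Hence each leaf $\ell$ of the protocol's decision tree on these instances determines $\pi$.

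Let $\ell$ have depth $d$. For the $j$th query on the path to $\ell$, consider the part containing its answer, and let $m_j$ count the points of that part not returned by earlier queries. Every $\pi$ has equally many instances, so $\pi$ is uniform. Given $\pi$, the parts are matched to their players uniformly and independently. Therefore
\[
\Pr_{\mathcal D}[\ell]=\frac1{n!}\prod_{j=1}^d\frac1{m_j}.
\]
Now walk down the tree, answering each Cut$(p,i/n)$ by choosing one of the three parts of $X_i$ uniformly, and then a not yet returned point of that part uniformly. Stop if there is no such point or no matching child. The walk reaches $\ell$ with probability
\[
\prod_{j=1}^d\frac1{3m_j}=n!\;3^{-d}\,\Pr_{\mathcal D}[\ell].
\]
These probabilities sum to at most one, so the number $Q$ of queries satisfies $\E_{\mathcal D}[3^{-Q}]\le 1/n!$. Convexity finishes the proof, as in \eqref{eq:convex}.
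\end{proof}

\end{document}
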